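\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rat}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\pp}{p^{\mathcal{O}(1)}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\title{Computing Krylov Subspaces of Any Dimension for\\
Symmetric Hierarchically Semiseparable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks whether the cost of computing a rational Krylov subspace of a
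real symmetric hierarchically semiseparable (HSS) matrix has to grow with the
dimension of the subspace. For a single starting vector, we prove a nearly
linear bound that holds for all dimensions. Given an $n\times n$ matrix of HSS
rank $r$ and any $k<n$ poles closed under conjugation, a randomized algorithm
returns an implicit orthonormal basis and the compressed matrix, with backward
error $2^{-p}$, in $nr^2\pp$ bit operations. Here $p\ge\log_2n$ also bounds the
word length of the input. The same bound holds for the reduction to tridiagonal
form with a prescribed first basis vector, that is, for all $n$ steps of the
Lanczos process. Along the way, we reconstruct a Jacobi matrix from $p$-bit
eigenvalues and logarithmic weights, with forward error $2^{-p}$, in $n\pp$ bit
operations. For general data, all earlier bounds known to us are at least
quadratic in $n$. The main tool is a Lagrange basis of the Krylov subspace,
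selected by a fast solver for a constrained equilibrium problem.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric and let $b\in\R^n$. The Krylov subspace
spanned by $b,Ab,\dots,A^{k-1}b$ and its rational counterparts underlie most
methods for large eigenvalue problems and matrix functions. These methods use an
orthonormal basis $W$ of the subspace and the compression $W^TAW$. The
(rational) Arnoldi method obtains both from $k$ products or shifted solves with
$A$ and $\bigO(nk^2)$ further operations. Even with short recurrences, a method
that forms the basis vectors needs $nk$ operations.

If $A$ is \emph{hierarchically semiseparable} (HSS) of small rank $r$, every
product or solve takes linear time. Cortinovis, Kressner and Massei~\cite{CKM}
approximate $f(A)$ using rational Krylov subspaces of large HSS matrices built in
this way. Casulli, Kressner and Robol~\cite{CKR} avoid such subspaces. By means
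of telescopic decompositions, they confine the Arnoldi method to small matrices
and reach the complexity $\bigO(nk^2r^2)$. Both approaches rely on $k$ being
small, which leads to the following question.
\begin{quote}
\emph{Is a Krylov subspace of a symmetric HSS matrix really expensive when its
dimension is large, or can it be computed in nearly linear time for every $k$?}
\end{quote}

Divide-and-conquer eigensolvers~\cite{Cuppen,GE,VXCB,OuXia} reduce the question
to diagonal $A$, but they do not answer it. For diagonal $A$ and $k=n$, computing
the Lanczos matrix is the classical problem of reconstructing a Jacobi matrix
from spectral data or, equivalently, of finding the recurrence of the polynomials
orthogonal with respect to a discrete measure. The numerical methods for this
problem take order $n^2$ operations~\cite{dBG,GH,LST}. The fast Euclidean
algorithm~\cite{BGY} takes $\bigO(n\log^2n)$ \emph{exact} arithmetic operations.
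However, it works with moments or monomial coefficients, which are exponentially
ill-conditioned~\cite{Beckermann}, and a word length proportional to $n$ makes
the cost quadratic again. Fast factorizations of the Gram matrix of a classical
polynomial basis are available for certain measures~\cite{GRS}, but such a Gram
matrix can be exponentially ill-conditioned as well, already for equispaced
nodes. The question is therefore one about \emph{bit} operations, and we know of
no earlier subquadratic bound for general nodes and weights.

Our main contribution is a nearly linear bound. Let $p\ge\log_2n$ bound the word
length of the input, and let $2^{-p}$ be the target accuracy as well as the
admissible probability of failure. With $nr^2\pp$ bit operations we compute, in a
backward stable manner, a rational Krylov subspace with any number of poles
(Theorem~\ref{thm:rational}) or the complete Lanczos decomposition
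(Theorem~\ref{thm:lanczos}). The bases are stored implicitly and can be applied
to a vector with $nr\pp$ bit operations. For the reconstruction of Jacobi
matrices we obtain a small forward error with $n\pp$ bit operations, even if the
weights vary exponentially (Theorem~\ref{thm:jacobi}). We treat one starting
vector, not a block. These are complexity results: the powers of $p$ are large,
and the algorithms have not been implemented.

The idea is to describe the Krylov subspace by Lagrange polynomials whose nodes
are $k$ of the $n$ eigenvalues. This basis is a Cauchy-like matrix, and its
condition number is $2^{\bigO(p)}$ if the nodes are well chosen. We find such
nodes by solving a discrete version of the constrained equilibrium problem that
governs the asymptotics of discrete orthogonal polynomials and Ritz
values~\cite{Rakhmanov,Kuijlaars,BKMM}. In our setting this problem yields a
bound for every finite $n$, and a hierarchical preconditioner allows us to solve
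it in nearly linear time.

Section~\ref{sec:krylov} collects properties of Krylov subspaces and Jacobi
matrices. Section~\ref{sec:hss} provides finite-precision versions of three known
fast algorithms. The nodes are selected in Section~\ref{sec:nodes}.
Section~\ref{sec:basis} turns the Lagrange basis into an orthonormal one, and
Section~\ref{sec:tridiag} applies this step recursively to obtain the tridiagonal
form.

Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, and $\gap(\cdot)$
is the smallest distance between two eigenvalues of a symmetric matrix, with the
value $\infty$ for size one.

\section{Rational Krylov subspaces and Jacobi matrices}\label{sec:krylov}

\begin{definition}
Let $\boldsymbol\xi_k=(\xi_0,\dots,\xi_{k-1})$ be a list in $\C\cup\{\infty\}$
that is closed under conjugation and contains no eigenvalue of $A$, and let
$q_\xi(x)=\prod_{\xi_j\ne\infty}(x-\xi_j)$. We set
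\[
\rat(A,b,\boldsymbol\xi_k):=\{q_\xi(A)^{-1}\chi(A)b:\ \chi\in\R[x],\ \deg\chi<k\}.
\]
\end{definition}

Suppose that $A=V\Lambda V^T$ with $V$ orthogonal,
$\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ and $\lambda_1<\dots<\lambda_n$, and
that $w=V^Tq_\xi(A)^{-1}b$ has no zero entry. Changing signs of columns of $V$,
we may assume $w_i>0$. Then
\begin{equation}\label{eq:diag}
\rat(A,b,\boldsymbol\xi_k)=V\K_k,\qquad \K_k:=\{\chi(\Lambda)w:\deg\chi<k\}.
\end{equation}
We call the $\lambda_i$ \emph{nodes} and the $w_i$ \emph{weights}. The weights
can differ by factors exponential in $k$, so we store $v_i=\log w_i$.

Gram--Schmidt orthogonalization of $w,\Lambda w,\dots,\Lambda^{n-1}w$ gives an
orthogonal matrix $Q=[q_1,\dots,q_n]$, and
\[
J=J(\lambda,v):=Q^T\Lambda Q
\]
is a Jacobi matrix: it is symmetric and tridiagonal with positive subdiagonal
entries $\beta_1,\dots,\beta_{n-1}$. Every Jacobi matrix arises in this way. Its
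weights are proportional to the moduli of the first entries of its unit
eigenvectors, so $v$ is determined up to an additive constant. Comparing residues
in $e_1^T(xI-J)^{-1}e_n=\prod_j\beta_j/\prod_j(x-\lambda_j)$ gives the known
fact~\cite{dBS} that \emph{reversing} the order of the rows and columns of $J$
amounts to
\begin{equation}\label{eq:flip}
v_i\ \longmapsto\ -v_i-\sum_{j\ne i}\log|\lambda_i-\lambda_j|.
\end{equation}

\subsection{Lagrange bases}

For $S\subset\{1,\dots,n\}$ with $|S|=k$, the columns of the $n\times k$ matrix
\begin{equation}\label{eq:E}
E_{is}=\frac{w_i}{w_s}\prod_{j\in S\setminus\{s\}}
\frac{\lambda_i-\lambda_j}{\lambda_s-\lambda_j},\qquad 1\le i\le n,\quad s\in S,
\end{equation}
form a basis of $\K_k$. The rows indexed by $S$ form the identity matrix, hence
$\norm{Ec}\ge\norm c$ for all $c$. A first use of this basis is a perturbation
bound that does not depend on the size of the weights; see~\cite{BB} for related
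estimates.

\begin{lemma}\label{lem:lip}
Let $\lambda,\lambda'\in[-5,5]^n$ be increasing, with consecutive differences at
least $\delta\in(0,1]$. If $\norm{\lambda-\lambda'}_\infty\le\epsilon$ and
$\norm{v-v'}_\infty\le\epsilon$, then
$\norm{J(\lambda,v)-J(\lambda',v')}\le41n^3\epsilon/\delta$.
\end{lemma}
\begin{proof}
We differentiate along the segment joining the two data sets, on which the nodes
stay $\delta$-separated. Fix a point of the segment and $k<n$. Choose $S$ to
maximize the modulus of the $k\times k$ minor of a basis of $\K_k$. By Cramer's
rule, $|E_{is}|\le1$. Keeping $S$ fixed, logarithmic differentiation
of~\eqref{eq:E} gives $|\dot E_{is}|\le4n\epsilon/\delta$ for $i\notin S$, and
the other rows are constant. Thus $\norm{\dot E}\le4n^2\epsilon/\delta$.

Write $q_k=Ec$, where $\norm c\le1$. For $j>k$ we have $q_j^TE=0$, and so
$|q_j^T\dot q_k|=|q_j^T\dot Ec|\le4n^2\epsilon/\delta$. The skew-symmetric matrix
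$\Omega=Q^T\dot Q$ therefore has norm at most $4n^3\epsilon/\delta$. The claim
follows from $\dot J=Q^T\dot\Lambda Q+J\Omega-\Omega J$.
\end{proof}

\subsection{Truncation with a random shift}

For $1\le k<n$, let $J_{k,t}$ be the leading $k\times k$ block of $J$ with $t$
added to its last diagonal entry. Write $J_{k,t}=J(\theta,v')$, with the weights
$w'_j=e^{v'_j}$ scaled so that $\norm{w'}=\norm w$, and set
$\pi(x)=\prod_j(x-\theta_j)$. For $j<k$, the vector $J^je_1$ is $J_{k,t}^je_1$
padded with zeros. Consequently,
\begin{equation}\label{eq:quad}
\sum_{i=1}^nw_i^2\chi(\lambda_i)=\sum_{j=1}^k(w'_j)^2\chi(\theta_j)
\qquad\text{if }\deg\chi\le2k-2.
\end{equation}
For $\chi=\pi^2/((x-\theta_j)(x-\theta_{j+1}))$ the right-hand side vanishes.
This polynomial has only $k<n$ distinct zeros, so it must be negative at some
node. We obtain the classical separation property
\begin{equation}\label{eq:sep}
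\text{every interval $(\theta_j,\theta_{j+1})$ contains a node $\lambda_i$.}
\end{equation}
Two of the $\theta_j$ can still be extremely close. The shift $t$ serves to
prevent this.

\begin{lemma}\label{lem:gap}
Let $\norm J\le2$ and $\gap(J)\ge\delta$, where $0<\delta\le1$. If $t$ is
uniformly distributed on $\{0,1/M,\dots,(M-1)/M\}$, then
$\gap(J_{k,t})\ge\delta^2/(64M)$ with probability at least $1-n/M$.
\end{lemma}
\begin{proof}
Let $\eta=\delta^2/(64M)$ and suppose that $\gap(J_{k,t})<\eta$.
By~\eqref{eq:sep}, there are an index $i$ and a two-dimensional subspace on which
$\norm{(J_{k,t}-\lambda_iI)x}\le\eta\norm x$. Take a unit vector $x$ in this
subspace whose extension $\bar x$ by zeros is orthogonal to the $i$th eigenvector
of $J$. Then
\[
\delta\le\norm{(J-\lambda_iI)\bar x}\le\eta+(t+\beta_k)|x_k|\le\eta+3|x_k|,
\]
so $|x_k|\ge\delta/4$. If another shift $t'$ fails with the same index $i$ and
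the vector $x'$, then
\[
|t-t'|\,|x_kx'_k|=
\big|x^T(J_{k,t}-\lambda_iI)x'-x^T(J_{k,t'}-\lambda_iI)x'\big|\le2\eta.
\]
This gives $|t-t'|\le1/(2M)$. Hence each $i$ excludes at most one shift.
\end{proof}

\section{Hierarchically semiseparable matrices in finite precision}\label{sec:hss}

We count bit operations on a random access machine. A \emph{$p$-bit number} is an
element of $2^{-p}\Z$ of modulus at most $2^p$; a complex $p$-bit number is a pair
of these. We always assume $n\le2^p$ and, without loss of generality, that $p$
exceeds a suitable constant. All implied constants are absolute.

A quantity is \emph{moderate} if it is bounded by $2^{\pp}$. It is computed
\emph{accurately} if, for any fixed $c$, the absolute error $2^{-p^c}$ can be
attained at the stated cost, with the exponent of $p$ depending on $c$. Since $p$
may be replaced by $p^c$ in our statements, it suffices to attain the error
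$2^{-p}$. A fixed number of accurately computable maps with moderate values and
moderate Lipschitz constants can be composed accurately. Whenever the number of
stages is not fixed, we follow the errors explicitly.

The algorithms in this section are known in substance. We include proofs because
we need their bit complexity. The first is a simple form of multipole
summation~\cite{GR}.

\begin{lemma}\label{lem:sum}
Let $x_i\in\R$, $\xi_j\in\C$, $c_j\in\R$ (at most $n$ of each) and $\rho\ge0$ be
$p$-bit numbers, and let $\Phi(z)$ be $\log|z|$, $1/z$ or $1/z^2$. All the sums
$\sum_{j:\,|x_i-\xi_j|>\rho}c_j\Phi(x_i-\xi_j)$ can be computed accurately with
$n\pp$ bit operations.
\end{lemma}
\begin{proof}
Partition the real $p$-bit numbers $x$ with $|x-\xi_j|>\rho$ into maximal dyadic
blocks of grid points whose diameter does not exceed their distance from $\xi_j$.
There are $\bigO(1)$ blocks of each size, hence $\bigO(p)$ in total. On a block,
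the Taylor series of $\Phi(x-\xi_j)$ about the center converges with ratio at
most $1/2$, so $\bigO(p)$ terms suffice. Its coefficients in the variable scaled
to $[-1,1]$ are moderate. For each block that occurs, add up the truncated series
of all $j$ that use it, multiplied by $c_j$. For each $x_i$, evaluate and add the
polynomials of the $\bigO(p)$ blocks containing $x_i$.
\end{proof}

\subsection{From a telescopic decomposition to a spectral decomposition}

Consider a cluster tree for $\{1,\dots,n\}$, that is, a perfect binary tree of
nonempty index intervals, of depth $L\le\log_2n$. A symmetric matrix of HSS rank
$r\le n$ has a \emph{symmetric telescopic decomposition}
$\{U_\tau,D_\tau\}$~\cite[Section~4]{CKR}. Written as a sum, it reads
\begin{equation}\label{eq:tel}
A=\sum_\tau\hat U_\tau D_\tau\hat U_\tau^T,\qquad
\hat U_\tau=\begin{cases}I&\text{if $\tau$ is a leaf},\\
\blkdiag(\hat U_\alpha U_\alpha,\hat U_\beta U_\beta)
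&\text{if $\tau$ has children $\alpha,\beta$},\end{cases}
\end{equation}
where each term occupies the rows and columns in $\tau$. The matrices $U_\tau$
have $r$ columns, and $D_\tau$ is symmetric, of size $|\tau|$ at a leaf and $2r$
otherwise. By a \emph{$p$-bit HSS matrix of rank $r$} we mean a matrix given
by~\eqref{eq:tel}, with leaves of size at most $2r$ and $p$-bit entries in all
$U_\tau,D_\tau$. The $U_\tau$ need not be orthonormal. A symmetric tridiagonal
matrix has this form with $r=2$ and coordinate vectors as bases.

The next lemma follows~\cite{Cuppen,GE,VXCB,OuXia}, with additional precision in
place of deflation.

\begin{lemma}\label{lem:eig}
For a $p$-bit HSS matrix $A$ of rank $r$, one can compute with $nr^2\pp$ bit
operations a diagonal matrix $\Lambda$ and a representation of an orthogonal
matrix $V$ such that $\norm{A-V\Lambda V^T}\le2^{-p}$. The matrices $V$ and $V^T$
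can be applied accurately to a $p$-bit vector with $nr\pp$ bit operations.
\end{lemma}
\begin{proof}
Consider first $D\pm zz^T$ of size $m$, with $D=\diag(d_i)$ and moderate entries.
Let $\eta$ be a small power of two with $1/\eta$ moderate. Changing each entry by
$\bigO(m\eta)$, we make the $d_i$ distinct multiples of $\eta$ and the $z_i$
nonzero multiples of $\eta$. The eigenvalues $\mu_j$ of the modified matrix are
the zeros of $1\pm\sum_iz_i^2/(d_i-\mu)$. By interlacing, each lies in a known
interval of moderate length. On this interval the function is monotone, and the
reciprocal of its derivative is moderate. Simultaneous bisection with
Lemma~\ref{lem:sum} therefore yields all $\mu_j$ accurately.

If $d_i$ is the diagonal entry nearest to $\mu_j$, the secular equation gives
$z_i^2/|d_i-\mu_j|\le1+2\norm z^2/\eta$. Hence all $1/|d_i-\mu_j|$ are moderate.
The exact orthogonal eigenvector matrix, whose columns are the normalized vectors
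$(D-\mu_jI)^{-1}z$, and its transpose can thus be applied accurately by
Lemma~\ref{lem:sum}. All of this costs $m\pp$.

Now let $u_j$ and $y_j$ be the columns of $\hat U_\tau$ and $\hat U_\tau D_\tau$.
They have $\bigO(p^2)$-bit entries and can be formed exactly within the stated
cost. By symmetry,
\[
\hat U_\tau D_\tau\hat U_\tau^T=\tfrac14\sum_j
\big[(u_j+y_j)(u_j+y_j)^T-(u_j-y_j)(u_j-y_j)^T\big].
\]
Going from the leaves to the root, we add these at most $4r$ terms per node one
at a time. Each vector is first transformed by the orthogonal factors already
computed inside $\tau$. They form $\bigO(r(L+1))$ block diagonal layers, so the
node costs $|\tau|r^2\pp$. As all factors are orthogonal, the errors of the
$\bigO(nr)$ steps add up without amplification, and one value
$\eta=2^{-\bigO(p^2)}$ serves for all steps. We let $V$ be the product of the
factors.
\end{proof}

\subsection{Positive definite Cauchy-like systems}

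The Gram matrix of a Lagrange basis will turn out to satisfy
\begin{equation}\label{eq:disp}
\Lambda G-G\Lambda=Y\Gamma Y^T,\qquad Y\in\R^{n\times2},\qquad
\Gamma=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
For distinct nodes, any $Y$ and any diagonal define a unique symmetric $G$ with
this property. We use the recursion of Morf, Bitmead and
Anderson~\cite{Morf,BA}, with an error analysis in the spirit of~\cite{DDH}.

\begin{lemma}\label{lem:gram}
Let the distinct nodes, the entries of $Y$ and the diagonal of $G$ be $p$-bit
numbers, and let $2^{-p}I\preceq G\preceq2^pI$. Then $G^{-1}Y$ can be computed
accurately with $n\pp$ bit operations.
\end{lemma}
\begin{proof}
Split the indices into halves and compute $X_1=G_{11}^{-1}Y_1$ recursively. Set
$Y'=Y_2-G_{21}X_1$, $Z=G_{21}G_{11}^{-1}$ and $G'=G_{22}-ZG_{12}$. The blocks
of~\eqref{eq:disp} give
\[
\Lambda_2Z-Z\Lambda_1=Y'\Gamma X_1^T,\qquad
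\Lambda_2G'-G'\Lambda_2=Y'\Gamma(Y')^T.
\]
Thus a product with $G_{21}$ or $Z^T$ takes two sums with kernel $1/z$, and the
diagonal of $ZG_{12}$ takes four sums with kernel $1/z^2$. A second recursive
call gives $X_2=(G')^{-1}Y'$, and the two blocks of $G^{-1}Y$ are $X_1-Z^TX_2$ and
$X_2$.

Consider a call with tolerance $\epsilon\le1$ whose input, regarded as exact,
satisfies $\mu^{-1}I\preceq G\preceq\mu I$ and $\norm Y\le B$, where $B\ge1$. The
same eigenvalue bounds hold for $G_{11}$ and $G'$, and
$\norm{Y'}\le2\mu^2B$. Near the exact data, the formulas above and the exact
solution map of the second call have Lipschitz constants polynomial in
$2^p\mu B$. It therefore suffices to run both calls and all sums with tolerance
$\epsilon/(2^p\mu B)^C$, for a constant $C$. The computed input of the second
call then satisfies the bounds with $2\mu$ and $3\mu^2B$. The depth of the
recursion is at most $p$, so in every call $\log\mu=\bigO(p)$,
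$\log B=\bigO(p^2)$ and $\log\epsilon^{-1}=\bigO(p^3)$. By Lemma~\ref{lem:sum},
each level costs $n\pp$.
\end{proof}

\section{Node selection}\label{sec:nodes}

In this section, $\lambda_1<\dots<\lambda_n$ are $p$-bit numbers in $[-4,4]$, the
$v_i$ are $p$-bit numbers, and $1\le k<n$. We look for a set $S$ for which the
entries of $E$ are bounded by $2^{\bigO(p)}$. The matrix $E$ is invariant under
affine changes of the nodes, so we pass to the integers
$\nu_i=2^p(\lambda_i+5)\in(0,N]$, where $N=2^\ell$ and $\ell=p+4$. Define
\[
K_{ij}=\log\frac N{|\nu_i-\nu_j|}\quad(i\ne j),\qquad
K_{ii}=\kappa:=1+\log(4N).
\]
Maximizing a minor, as in the proof of Lemma~\ref{lem:lip}, means minimizing
$\frac12x^TKx-v^Tx$ over the indicator vectors of sets of size $k$. We relax this
to the constrained equilibrium problem
\begin{equation}\label{eq:equil}
\min_{x\in\mathcal X}\ \tfrac12x^TKx-v^Tx,\qquad
\mathcal X=\Big\{x\in[0,1]^n:\sum_ix_i=k\Big\}.
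\end{equation}

\subsection{A hierarchical preconditioner}

For an interval $I$, write $x(I)=\sum_{\nu_i\in I}x_i$. Let $H$ be the symmetric
matrix with
\[
x^THx=\sum_Ix(I)^2,
\]
where $I$ runs over the dyadic intervals $(j2^d,(j+1)2^d]\subset(0,N]$ with
$0\le d\le\ell$. This is a sum of the type~\eqref{eq:tel}, with nested bases of
rank one. The eigenvalues of $H$ lie in $[1,n(\ell+1)]$. The following lemma is a
discrete relative of Oswald's estimates for the Haar system in
$H^{-1/2}$~\cite{Oswald}.

\begin{lemma}\label{lem:equiv}
We have $\dfrac1{9(\ell+1)^2}H\preceq K\preceq2\ell\kappa H$.
\end{lemma}
\begin{proof}
Fix $x$ and define, for $h>0$,
\[
e(h)=\frac1h\int_\R x((a,a+h])^2\,da
=\sum_{i,j}x_ix_j\max\Big\{0,1-\frac{|\nu_i-\nu_j|}h\Big\}.
\]
Entrywise integration shows that
\begin{equation}\label{eq:Kint}
x^TKx=e(N)+\int_{1/4}^Ne(h)\,\frac{dh}h.
\end{equation}
The integers in $(a,a+h]\cap(0,N]$ are those of at most $2\ell$ disjoint dyadic
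intervals. A given dyadic interval occurs only if its right endpoint lies in
$(a,a+h]$, which happens for a set of $a$ of measure $h$. The Cauchy--Schwarz
inequality gives $e(h)\le2\ell\,x^THx$, and the upper bound follows
from~\eqref{eq:Kint}.

For the lower bound, let $F(a)=x((-\infty,a])$, let $F_h(c)$ be the mean of $F$
over $[c,c+h]$, and set
\[
\Delta_h(c)=F_h(c+h)-F_h(c)=\frac1h\int_c^{c+h}x((a,a+h])\,da.
\]
By Cauchy--Schwarz, $\sum_{c\in2^d\Z}\Delta_h(c)^2\le e(h)$ for $h\le2^d$. We have
$F_1=F$ at the integers and $F_{2h}=F_h+\frac12\Delta_h$. Hence, for $c\in2^d\Z$,
\[
x((c,c+2^d])=\Delta_{2^d}(c)
-\frac12\sum_{j=0}^{d-1}\big(\Delta_{2^j}(c+2^d)-\Delta_{2^j}(c)\big).
\]
The Euclidean norm of this sequence in $c$ is at most
$\sum_{j=0}^de(2^j)^{1/2}$. Squaring and summing over $d$ yields
\[
x^THx\le(\ell+1)^2\sum_{j=0}^\ell e(2^j).
\]
Splitting $(a,a+h]$ at $a+u$ shows that $he(h)\le2ue(u)+2(h-u)e(h-u)$. Averaging
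over $u\in[h/4,3h/4]$, we obtain
\[
e(h)\le\frac8{h^2}\int_{h/4}^{3h/4}ue(u)\,du
\le\frac92\int_{h/4}^{3h/4}e(u)\,\frac{du}u.
\]
For $h=1,2,4,\dots,N$, these intervals lie in $[1/4,N]$ and cover no point more
than twice. Thus $\sum_je(2^j)\le9x^TKx$ by~\eqref{eq:Kint}.
\end{proof}

The advantage of $H$ is that the constraints can be handled directly. Problems of
this kind are familiar from resource allocation on trees~\cite{HH}.

\begin{lemma}\label{lem:tree}
For a $p$-bit vector $c$, the minimizer $z^*$ of $\frac12z^THz-c^Tz$ over
$\mathcal X$ can be computed accurately with $n\pp$ bit operations.
\end{lemma}
\begin{proof}
We only consider dyadic intervals that contain a node. For such an interval $I$
and $y\in\R$, let $z^I(y)$ minimize
\[
\frac12\sum_{I'\subseteq I}z(I')^2-\sum_{\nu_i\in I}(c_i+y)z_i
\qquad\text{subject to }0\le z_i\le1,
\]
and let $\phi_I(y)$ be the sum of its entries. If $I$ has length one and contains
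$\nu_i$, then $\phi_I(y)=\min\{1,\max\{0,c_i+y\}\}$. Otherwise, the optimality
conditions show that the restriction of $z^I(y)$ to a half $I'$ of $I$ is
$z^{I'}(y')$, where $y'=y-\phi_I(y)$. If $\psi_I$ is the sum of the functions
$\phi_{I'}$ of the halves, this means
\[
y=y'+\psi_I(y'),\qquad\phi_I(y)=\psi_I(y').
\]
So the graph of $\phi_I$ is the image of the graph of $\psi_I$ under the shear
$(y',\zeta)\mapsto(y'+\zeta,\zeta)$. By induction, $\phi_I$ is continuous,
nondecreasing and piecewise linear, with at most two breakpoints per node in $I$.
Moreover, $\phi_I$, the map $y\mapsto y'$ and every entry of $z^I(y)$ are
nondecreasing and $1$-Lipschitz in $y$.

We compute the breakpoints from the bottom up, solve $\phi_{(0,N]}(y)=k$, and
pass $y$ down the tree to obtain $z^*=z^{(0,N]}(y)$. This takes $\bigO(n\ell)$
arithmetic operations.

In finite precision, we round the values of $\psi_I$ at its breakpoints down to
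multiples of a power of two $\eta\le2^{-p}$. This preserves monotonicity and
changes $\psi_I$ by at most $\eta$. The shear is exact and does not increase
uniform errors: if $\zeta=\psi(y-\zeta)$ and
$\tilde\zeta=\tilde\psi(y-\tilde\zeta)\ge\zeta$, then
$\tilde\zeta\le\tilde\psi(y-\zeta)\le\zeta+\norm{\tilde\psi-\psi}_\infty$, and
the other case is symmetric. All $\phi_I$ thus have error at most $n\ell\eta$.
For the computed $y$, monotonicity of the entries gives
$\norm{z^{(0,N]}(y)-z^*}_1=|\phi_{(0,N]}(y)-k|=\bigO(n\ell\eta)$. The downward
pass adds $\bigO(n\ell\eta)$ per level to the error of each entry.
\end{proof}

\subsection{Solving and rounding the equilibrium problem}

\begin{theorem}\label{thm:nodes}
Under the assumptions of this section, a set $S$ with $|S|=k$ and
$\max_{i,s}|E_{is}|\le2^{4p+30}$ can be found deterministically with $n\pp$ bit
operations.
\end{theorem}
\begin{proof}
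By Lemma~\ref{lem:equiv}, problem~\eqref{eq:equil} has a unique solution $x^*$.
Let $\gamma=1/(2\ell\kappa)$, and let $\Psi(x)$ be the minimizer in
Lemma~\ref{lem:tree} for $c=Hx-\gamma(Kx-v)$. In the norm induced by $H$, the
vector $\Psi(x)$ is the projection of $x-\gamma H^{-1}(Kx-v)$ onto $\mathcal X$.
Hence $\Psi(x^*)=x^*$, and $\Psi$ is a contraction on $\R^n$ with factor
$1-\gamma/(9(\ell+1)^2)$. Lemmas~\ref{lem:sum} and~\ref{lem:tree} evaluate $\Psi$
accurately. Because of the contraction, the accumulated error in this norm is
$\bigO(p^4)$ times the error of one step. Starting from zero, $\bigO(p^5)$ steps
give $\tilde x$ with $\norm{\tilde x-x^*}_\infty\le1/(8n)$.

Replace the entries of $\tilde x$ that are within $1/(8n)$ of $0$ or $1$ by that
value. The result $\hat x\in[0,1]^n$ satisfies $\norm{\hat x-x^*}_1\le1/4$ and
agrees with $x^*$ wherever $x_i^*\in\{0,1\}$. Round the partial sums of $\hat x$
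to the nearest integer, with ties upwards, and take differences. This gives the
indicator vector $\mathbf1_S$ of a set of size $k$. It also agrees with $x^*$
wherever $x^*_i\in\{0,1\}$, and the partial sums of $\mathbf1_S-x^*$ have modulus
at most one. Each row of $K$ increases up to the diagonal and then decreases,
with values in $[0,\kappa]$. Summation by parts therefore shows that
\begin{equation}\label{eq:round}
\norm{K(\mathbf1_S-x^*)}_\infty\le2\kappa.
\end{equation}

Let $s\in S$ and $i\notin S$. Then $x^*_s>0$ and $x^*_i<1$, so $e_i-e_s$ is a
feasible direction at $x^*$, and $(Kx^*-v)_s\le(Kx^*-v)_i$. From~\eqref{eq:E},
\eqref{eq:round} and $K_{is}\le\kappa$ we conclude that
\[
\log|E_{is}|=(K\mathbf1_S-v)_s-(K\mathbf1_S-v)_i+K_{is}-\kappa\le4\kappa.
\]
Finally, $\exp(4\kappa)=(4eN)^4\le2^{4p+30}$.
\end{proof}

\section{Computing orthonormal bases of rational Krylov subspaces}\label{sec:basis}

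We now pass from $E$ to the orthonormal basis of $\K_k$ that corresponds to the
eigenvectors of $J_{k,t}$. Some care is needed because $\theta_j$ can be
exponentially close to a node. Write $\osc(v)=\max_iv_i-\min_iv_i$.

\begin{proposition}\label{prop:trunc}
Let $\lambda,v,k$ be as in Section~\ref{sec:nodes}, let $J=J(\lambda,v)$, and let
$t\in[0,1]$ be a $p$-bit number with $\gap(J_{k,t})\ge2^{-p}$. With $n\pp$ bit
operations one can accurately compute:
\begin{enumerate}
\item the entry $\beta_k$ and data $\theta,v'$ with $J_{k,t}=J(\theta,v')$, which
satisfy $\osc(v')\le\osc(v)+\bigO(np)$;
\item a vector $z$ such that $W^T\Lambda W=\diag(\theta)-tzz^T$ for an orthonormal
basis $W$ of $\K_k$, and the product of $W$ or $W^T$ with a given $p$-bit vector.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $\delta=2^{-p}$ and take $S$ from Theorem~\ref{thm:nodes}, so that $\norm E$
is moderate.

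\emph{Step 1: The Gram matrix.} Let $\Lambda_S=\diag(\lambda_s:s\in S)$ and
\[
\omega(x)=\prod_{s\in S}(x-\lambda_s),\qquad g_i=w_i\,\omega(\lambda_i),\qquad
a_s=\frac1{w_s\,\omega'(\lambda_s)}.
\]
Then $E_{is}=g_ia_s/(\lambda_i-\lambda_s)$ for $i\notin S$, and
\begin{equation}\label{eq:dispE}
\Lambda E-E\Lambda_S=ga^T.
\end{equation}
Rescale $w$ so that $\norm a=1$. By~\eqref{eq:dispE}, $\norm g\le8\norm E$ is then
moderate. Lemma~\ref{lem:sum} gives $\log|a_s|$ and, for $i\notin S$, $\log|g_i|$;
the signs are found by counting nodes. We carry out the rescaling on the
logarithms and exponentiate afterwards, which yields $a$ and $g$ accurately.

Products with $E$ and $E^T$ are now covered by Lemma~\ref{lem:sum}. In particular,
we obtain $f=E^Tg$ and, with the kernel $1/z^2$, the diagonal of $G=E^TE$. Since
$E^T\Lambda E=G\Lambda_S+fa^T$ is symmetric,
\[
\Lambda_SG-G\Lambda_S=fa^T-af^T,\qquad I\preceq G\preceq\norm E^2I.
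\]
Lemma~\ref{lem:gram}, with $Y=[f,a]$, gives $G^{-1}f$ and $G^{-1}a$ accurately.

\emph{Step 2: The compression.} If $\deg\chi<k$ and $\chi(\Lambda)w=Ec$, then
$c_s=w_s\chi(\lambda_s)$, and the coefficient of $x^{k-1}$ in $\chi$ is $a^Tc$.
Hence $\K_{k-1}=\{Ec:a^Tc=0\}$ and
\[
q_k=hEG^{-1}a,\qquad E^Tq_k=ha,\qquad h:=(a^TG^{-1}a)^{-1/2}\in[1,\norm E].
\]
The number $\beta_k$ is the distance of $\Lambda q_k$ from $\K_k$.
By~\eqref{eq:dispE}, it equals $\norm{g-EG^{-1}f}/h$.

The matrix $J_{k,t}$ represents the compression of $\Lambda+tq_kq_k^T$ to $\K_k$.
In the basis $E$, this compression is
\[
B=\Lambda_S+ua^T,\qquad u:=G^{-1}(f+th^2a).
\]
Its characteristic polynomial is therefore $\pi=\omega R$, where
\[
R(x)=1-\sum_{s\in S}\frac{a_su_s}{x-\lambda_s},\qquad
\frac1{R(x)}=1+a^T(xI-B)^{-1}u.
\]
Let $d(x)=\min_j|x-\theta_j|$. As $G^{1/2}BG^{-1/2}$ is symmetric, we have
$\norm{(xI-B)^{-1}}\le\norm E/d(x)$, and so
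\begin{equation}\label{eq:lower}
|R(x)|\ge c_0\min\{1,d(x)\},\qquad c_0:=(1+\norm u\,\norm E)^{-1}.
\end{equation}
The number $1/c_0$ is moderate. We may decrease $c_0$ to a known value of the
same kind.

\emph{Step 3: The eigenvalues.} Let $\epsilon\le\delta/32$ be a power of two, the
desired accuracy. At dyadic points that are not nodes, we evaluate $R$ with error
at most $c_0\epsilon/4$. We \emph{accept} a point $x$ if the computed value has
modulus at least $c_0\epsilon/2$. At an accepted point, the sign of $R$ and hence
of $\pi$ is known. At a rejected point, $d(x)<\epsilon$ by~\eqref{eq:lower}.

The zeros of $\pi$ are $\delta$-separated. Thus at least one of
$\lambda_i+\delta/8$ and $\lambda_i+\delta/4$ is accepted, and likewise to the
left of $\lambda_i$. The accepted points among these cut $[-6,6]$ into intervals
that either contain no node or have length at most $\delta/2$. By~\eqref{eq:sep}
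and the gap assumption, each interval contains at most one zero. As
$|\theta_j|\le5$, the sign changes of $\pi$ isolate all $k$ zeros.

We bisect these $k$ intervals simultaneously, moving a midpoint by $\epsilon/8$ if
it is a node. An interval is finished when its midpoint is rejected or its length
is below $\epsilon$. After $\bigO(\log\epsilon^{-1})$ applications of
Lemma~\ref{lem:sum}, we have $\tilde\theta_j$ with
$|\tilde\theta_j-\theta_j|\le\epsilon$.

\emph{Step 4: The basis and the weights.} Let $\pi_j(x)=\pi(x)/(x-\theta_j)$ and
\[
\sigma_j=\norm{\pi_j(\Lambda)w},\qquad W_{ij}=w_i\pi_j(\lambda_i)/\sigma_j.
\]
Applying~\eqref{eq:quad} to the products $\pi_j\pi_l$ shows that $W$ is an
orthonormal basis of $\K_k$ and that
\begin{equation}\label{eq:newweights}
v'_j=\log\sigma_j-\sum_{l\ne j}\log|\theta_j-\theta_l|.
\end{equation}
The polynomial $\pi_j$ is monic of degree $k-1$, so $\pi_j(\Lambda)w=Ec$ with
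$a^Tc=1$. It follows that
\[
\sigma_j\ge\norm c\ge1,\qquad z_j:=q_k^TWe_j=h/\sigma_j.
\]
From $\pi=\omega R$ we get $y:=\pi(\Lambda)w=g-Eu$. This vector is moderate and
known accurately, and its orthogonal projection onto $\K_k$ is $-thq_k$.
Multiplying $(\Lambda-\theta_jI)We_j=y/\sigma_j$ by $W^T$ now gives
$W^T\Lambda W=\diag(\theta)-tzz^T$.

It remains to evaluate these expressions. Call $(i,j)$ \emph{near} if
$|\lambda_i-\tilde\theta_j|\le\delta/4$. Each $i$ and each $j$ belongs to at most
one near pair. For all other pairs we use
\[
w_i\pi_j(\lambda_i)=\frac{y_i}{\lambda_i-\theta_j}.
\]
Lemma~\ref{lem:sum}, with $\rho=\delta/4$, gives their contribution to all
$\sigma_j^2$ with small absolute error. For a near pair, $w_i\pi_j(\lambda_i)$ has
the sign $(-1)^{k-j}$, and the logarithm of its modulus is
\[
v_i+\sum_{l\ne j}\log|\lambda_i-\theta_l|.
\]
All distances in this sum exceed $\delta/2$, so the same lemma computes it
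accurately. The near term, which we store by its logarithm, is thus known with
small relative error. Because $\sigma_j\ge1$, we obtain $\log\sigma_j$
accurately. This gives $v'$, $z$ and the near entries of $W$. The remaining part
of $W$ or $W^T$ is applied by Lemma~\ref{lem:sum}.

Finally, some $|a_s|$ is at least $n^{-1/2}$, so $\min_iv_i\le\bigO(np)$ after the
rescaling. As $\norm{w'}=\norm w$, we get $\max_jv'_j\le\osc(v)+\bigO(np)$. On the
other hand, $v'_j\ge-k\log10$ by~\eqref{eq:newweights}. This proves the bound on
$\osc(v')$.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:rational}
Let $A$ be a symmetric $p$-bit HSS matrix of rank $r$ and size $n\le2^p$ with
$\norm A\le1$, and let $b$ be a $p$-bit vector with $1/2\le\norm b\le1$. Let
$\boldsymbol\xi_k$ be a list of $k<n$ poles, closed under conjugation, each of
which is infinite or a complex $p$-bit number. There is a randomized algorithm
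that takes $nr^2\pp$ bit operations and, with probability at least $1-2^{-p}$,
returns $\theta,z,t$ and a representation of a matrix $W\in\R^{n\times k}$ with
the following properties:
\begin{enumerate}
\item $W$ is an orthonormal basis of $\rat(\tilde A,\tilde b,\boldsymbol\xi_k)$,
where $\tilde A$ is symmetric, $\norm{\tilde A-A}\le2^{-p}$ and
$\norm{\tilde b-b}\le2^{-p}$;
\item $\norm{W^T\tilde AW-(\diag(\theta)-tzz^T)}\le2^{-p}$;
\item $W$ and $W^T$ can be applied to a $p$-bit vector with error $2^{-p}$ in
$nr\pp$ bit operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:eig} with $4p$ in place of $p$. Move the computed
eigenvalues by $\bigO(n2^{-4p})$ so that they become distinct odd multiples
$\lambda_i$ of $2^{-4p}$ in $[-1,1]$. None of them is then a pole. Round $V^Tb$
to a vector $c$ of nonzero multiples of $2^{-4p}$. Compute
\[
v_i=\log|c_i|-\log|q_\xi(\lambda_i)|
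\]
with error $2^{-4p}$ by Lemma~\ref{lem:sum}, and absorb this error into $c$ as a
relative perturbation. Set $\tilde A=V\Lambda V^T$ and $\tilde b=Vc$. The sign of
$c_i/q_\xi(\lambda_i)$ is found by counting real poles. After the corresponding
sign changes in $V$, relation~\eqref{eq:diag} holds exactly for $\tilde A$,
$\tilde b$ and the stored $\bigO(p)$-bit data $\lambda,v$.

Draw $t$ as in Lemma~\ref{lem:gap}, with $M=2^{2p}$. With probability at least
$1-2^{-p}$, we have $\gap(J_{k,t})\ge2^{-10p-6}$. Apply
Proposition~\ref{prop:trunc} with a sufficiently large multiple of $p$, and
multiply its basis by $V$.
\end{proof}

\section{Reduction to tridiagonal form}\label{sec:tridiag}

Proposition~\ref{prop:trunc} yields one subdiagonal entry of $J$ and the spectral
data of a shifted leading block. Combined with the reversal~\eqref{eq:flip}, it
also yields the data of the shifted trailing block. Recursion on both blocks
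gives Algorithm~\ref{alg:jacobi}.

\begin{algorithm}[ht]
\begin{algorithmic}
\Require{Nodes $\lambda$ and logarithmic weights $v$ of length $n$; global
parameters $M$ and $P$}
\Ensure{Approximation of $J(\lambda,v)$}
\If{$n=1$}
\State \Return $\lambda_1$
\EndIf
\State $k\gets\lfloor n/2\rfloor$; draw $t_1,t_2$ independently and uniformly
from $\{0,1/M,\dots,(M-1)/M\}$
\State Compute $\beta_k$ and the data of $J_{k,t_1}$
\Comment{Proposition~\ref{prop:trunc}}
\State Reverse $J$, truncate to size $n-k$ with shift $t_2$, and reverse again
\Comment{\eqref{eq:flip}, Proposition~\ref{prop:trunc}}
\State $T_1,T_2\gets$ results of recursive calls on the two data sets
\State \Return $\begin{bmatrix}T_1-t_1e_ke_k^T&\beta_ke_ke_1^T\\
\beta_ke_1e_k^T&T_2-t_2e_1e_1^T\end{bmatrix}$
\end{algorithmic}
\caption{Reconstruction of a Jacobi matrix. After each reversal or truncation,
the data are normalized to $\max_iv_i=0$ and rounded to $P$-bit numbers.}
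\label{alg:jacobi}
\end{algorithm}

Lemma~\ref{lem:gap} squares the gap, so applying it once per level would lead to
words of length proportional to $n$. The proof below avoids this loss: every
block of the recursion can be reached from the original matrix by only two
truncations.

\begin{theorem}\label{thm:jacobi}
Let $-1\le\lambda_1<\dots<\lambda_n\le1$ and $v_1,\dots,v_n$ be $p$-bit numbers,
with $n\le2^p$. Set $M=2^{3p+2}$ and $P=Cp$ for a sufficiently large absolute
constant $C$. With probability at least $1-2^{-p}$, Algorithm~\ref{alg:jacobi}
takes $n\pp$ bit operations and returns a symmetric tridiagonal matrix $T$ with
$\norm{T-J(\lambda,v)}\le2^{-p}$.
\end{theorem}
\begin{proof}
Let $J=J(\lambda,v)$. Each call corresponds to an index interval
$\tau=\{i,\dots,j\}$. In exact arithmetic, its data would be those of the matrix
$J_\tau$ obtained from the principal submatrix of $J$ on $\tau$ by adding one
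shift to the first diagonal entry (if $i>1$) and an independent shift to the last
one (if $j<n$). We can obtain $J_\tau$ by truncating the reversal of $J$ to the
indices $i,\dots,n$, reversing back, and truncating once more. The intermediate
matrix has norm at most $2$. Two applications of Lemma~\ref{lem:gap} show that
\[
\gap(J_\tau)\ge\eta:=\frac{2^{-4p}}{(64M)^3}
\]
with probability at least $1-2n/M$. There are fewer than $2n$ calls, so this
holds for all $\tau$ with probability at least $1-4n^2/M\ge1-2^{-p}$. We assume
this event, and note that $\norm{J_\tau}\le3$.

Let $\tilde J_\tau$ be the Jacobi matrix defined exactly by the stored data of
the call $\tau$. The passage to a child consists of at most three operations,
each a reversal or a shifted truncation. Performed exactly, these do not increase
the distance between two matrices. The computed data of each operation have error
$\bigO(2^{-P})$. As long as the exact result of the operation has gap at least
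$\eta/2$ and norm at most $4$, Lemma~\ref{lem:lip} bounds the effect on the matrix
by $\epsilon_0=\bigO(n^32^{-P}/\eta)$.

Choose $C$ so that $3n\epsilon_0\le\eta/8$ and $2^{-P}\le\eta/8$. By induction
along the recursion, every stored matrix is within $\eta/8$ of its exact
counterpart. Weyl's inequality then maintains the bounds on the gap and the norm,
which are also those needed for Proposition~\ref{prop:trunc} with $P$ in place of
$p$. Each operation increases $\osc(v)$ by $\bigO(nP)$, so the normalized
logarithmic weights stay below $2^P$ in modulus.

Every entry of $T$ is computed from an entry of some $\tilde J_\tau$, minus known
shifts, and thus has error at most $\eta/4$. Hence $\norm{T-J}\le\eta\le2^{-p}$. A
call costs $|\tau|P^{\bigO(1)}$, and there are $\bigO(\log n)$ levels.
\end{proof}

We finish with the Lanczos decomposition of an HSS matrix. The condition on the
first basis vector is what distinguishes this task from diagonalization.

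\begin{theorem}\label{thm:lanczos}
Let $A$ and $b$ be as in Theorem~\ref{thm:rational}. There is a randomized
algorithm that takes $nr^2\pp$ bit operations and, with probability at least
$1-2^{-p}$, returns a symmetric tridiagonal matrix $T$ and a representation of an
orthogonal matrix $W$ such that
\[
\norm{A-WTW^T}\le2^{-p},\qquad \big\lVert We_1-b/\norm b\big\rVert\le2^{-p}.
\]
The matrices $W$ and $W^T$ can be applied to a $p$-bit vector with error $2^{-p}$
in $nr\pp$ bit operations.
\end{theorem}
\begin{proof}
Construct $V,\lambda,v$ as in the proof of Theorem~\ref{thm:rational}, with
$q_\xi=1$. Let $J(\lambda,v)=Q^T\Lambda Q$ and $W=VQ$. Then
$\tilde A=WJ(\lambda,v)W^T$ and $We_1=\tilde b/\norm{\tilde b}$, where $\tilde A$
and $\tilde b$ are within $\bigO(n2^{-4p})$ of $A$ and $b$. Theorem~\ref{thm:jacobi},
applied with a large multiple $p'$ of $p$, gives $T$ and the two error bounds.

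To apply $Q$, we diagonalize $T$ by Lemma~\ref{lem:eig} with error $2^{-p'}$. Let
$X$ be the orthogonal factor, with columns ordered by increasing eigenvalue. The
rows of $Q$ are unit eigenvectors of $J(\lambda,v)$, whose gap is at least
$2^{-4p}$. Up to sign, each column of $X$ is therefore within $\bigO(2^{4p-p'})$
of the corresponding row of $Q$. The entries $Q_{i1}=w_i/\norm w$ are at least
$2^{-4p-1}$, so the signs can be read off from $X^Te_1$. After correcting them,
$\norm{X^T-Q}=\bigO(\sqrt n\,2^{4p-p'})$, and products with $W$ and $W^T$ reduce
to products with $V$, $X$ and their transposes.
\end{proof}

\section{Conclusions}

For a symmetric HSS matrix of small rank and one starting vector, a rational
Krylov subspace of any dimension has a data-sparse orthonormal basis, up to a
small backward error. A randomized algorithm finds this basis in nearly linear
time when the word length and the required number of digits are polylogarithmic
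in $n$. The same holds for the full Lanczos decomposition and, with a small
forward error, for the reconstruction of a Jacobi matrix from nodes and
logarithmic weights. The exponential ill-conditioning that affects fast algebraic
methods is removed by adapting the polynomial basis to the data through an
equilibrium problem.

Our proofs do not cover block Krylov subspaces, for which scalar Lagrange
interpolation is not available. It also remains open whether the random shifts
can be chosen deterministically, and whether a variant is competitive in standard
floating point arithmetic.

\begin{thebibliography}{99}
\bibitem{BKMM} J.~Baik, T.~Kriecherbauer, K.~T.-R. McLaughlin, and P.~D. Miller.
\emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}. Princeton
University Press, 2007.
\bibitem{Beckermann} B.~Beckermann. The condition number of real Vandermonde,
Krylov and positive definite Hankel matrices. \emph{Numer. Math.}, 85, 2000.
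\bibitem{BB} B.~Beckermann and E.~Bourreau. How to choose modified moments?
\emph{J. Comput. Appl. Math.}, 98, 1998.
\bibitem{BA} R.~R. Bitmead and B.~D.~O. Anderson. Asymptotically fast solution of
Toeplitz and related systems of linear equations. \emph{Linear Algebra Appl.}, 34,
1980.
\bibitem{dBG} C.~de Boor and G.~H. Golub. The numerically stable reconstruction of
a Jacobi matrix from spectral data. \emph{Linear Algebra Appl.}, 21, 1978.
\bibitem{dBS} C.~de Boor and E.~B. Saff. Finite sequences of orthogonal
polynomials connected by a Jacobi matrix. \emph{Linear Algebra Appl.}, 75, 1986.
\bibitem{BGY} R.~P. Brent, F.~G. Gustavson, and D.~Y.~Y. Yun. Fast solution of
Toeplitz systems of equations and computation of Pad\'e approximants.
\emph{J. Algorithms}, 1, 1980.
\bibitem{CKR} A.~A. Casulli, D.~Kressner, and L.~Robol. Computing functions of
symmetric hierarchically semiseparable matrices. arXiv:2402.17369, 2024.
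\bibitem{CKM} A.~Cortinovis, D.~Kressner, and S.~Massei. Divide and conquer methods
for functions of matrices with banded or hierarchical low-rank structure.
\emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.
\bibitem{Cuppen} J.~J.~M. Cuppen. A divide and conquer method for the symmetric
tridiagonal eigenproblem. \emph{Numer. Math.}, 36, 1981.
\bibitem{DDH} J.~Demmel, I.~Dumitriu, and O.~Holtz. Fast linear algebra is stable.
\emph{Numer. Math.}, 108, 2007.
\bibitem{GH} W.~B. Gragg and W.~J. Harrod. The numerically stable reconstruction of
Jacobi matrices from spectral data. \emph{Numer. Math.}, 44, 1984.
\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle
simulations. \emph{J. Comput. Phys.}, 73, 1987.
\bibitem{GE} M.~Gu and S.~C. Eisenstat. A divide-and-conquer algorithm for the
symmetric tridiagonal eigenproblem. \emph{SIAM J. Matrix Anal. Appl.}, 16, 1995.
\bibitem{GRS} K.~Gumerov, S.~Rigg, and R.~M. Slevinsky. Fast measure modification of
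orthogonal polynomials via matrices with displacement structure. Preprint, 2024.
\bibitem{HH} D.~S. Hochbaum and S.-P. Hong. About strongly polynomial time
algorithms for quadratic optimization over submodular constraints.
\emph{Math. Programming}, 69, 1995.
\bibitem{Kuijlaars} A.~B.~J. Kuijlaars. Which eigenvalues are found by the Lanczos
method? \emph{SIAM J. Matrix Anal. Appl.}, 22, 2000.
\bibitem{LST} R.~S. Leite, N.~C. Saldanha, and C.~Tomei. Reconstruction of
tridiagonal matrices from spectral data. arXiv:math/0508099, 2005.
\bibitem{Morf} M.~Morf. Doubling algorithms for Toeplitz and related equations. In
\emph{Proc. IEEE ICASSP}, 1980.
\bibitem{Oswald} P.~Oswald. Multilevel norms for $H^{-1/2}$. \emph{Computing}, 61,
1998.
\bibitem{OuXia} X.~Ou and J.~Xia. SuperDC: Stable superfast divide-and-conquer
eigenvalue decomposition. arXiv:2108.04209, 2021.
\bibitem{Rakhmanov} E.~A. Rakhmanov. Equilibrium measure and the distribution of
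zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.}, 187,
1996.
\bibitem{VXCB} J.~Vogel, J.~Xia, S.~Cauley, and V.~Balakrishnan. Superfast
divide-and-conquer method and perturbation analysis for structured eigenvalue
solutions. \emph{SIAM J. Sci. Comput.}, 38, 2016.
\end{thebibliography}

\end{document}
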